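# Sampling Theorem with Exact Noise Cancellation: A Symmetric Convex Band Saves Half of Its Guard Band If and Only If It Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbf R^d$ be an origin-symmetric convex body and let $0<a<b$. A signal with spectrum in $aK$ is sampled together with noise whose spectrum lies in the guard band $bK\setminus aK$. Let $D(a,b)$ be the infimum of the densities of uniformly discrete sample sets from which a bounded linear operator recovers the signal and removes the noise exactly. We prove that $D(a,b)$ is at least the volume of $\frac{a+b}{2}K$, and that equality holds *if and only if $K$ tiles space by translations*. If $K$ is strictly convex and $d\ge2$, we prove that $D(a,b)=|bK|-o(b-a)$ as $a\uparrow b$. We assume no periodicity, no positivity of weights, and no uniform bound on the reconstruction operator. Two consequences are a new proof of the Lev–Matolcsi theorem on Fuglede's conjecture for convex bodies, and a proof that the classical lower bound for trigonometric cubature is not asymptotically sharp in any dimension $d\ge3$, even with complex weights.

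*Keywords and phrases*: Singular noise covariance, Best approximation, Landau density, Translational tiling, Fuglede's conjecture

## 1 Introduction

Suppose that a signal $f$ has frequencies in $[-a,a]$ and is disturbed by noise with frequencies $a<|\xi|\le b$. Shannon's theorem [1] recovers their sum $y$ at the rate $2b$. The signal alone is recovered at the lower rate $a+b$:

$$f(x)=\frac1{a+b}\sum_{n\in\mathbf Z}y(x_n)\frac{\sin 2\pi a(x-x_n)}{\pi(x-x_n)},\qquad x_n=\frac n{a+b}.\tag{1}$$

The noise aliases onto itself, so half of the guard band costs no samples. This is a standard rule of filter design [2].

Formula (1) exploits a singular noise covariance. For finitely many samples, Ogawa and Hirabayashi [3] described all optimal unbiased linear reconstructions under such covariances. They also showed that the best approximation in a subspace $S$ can be computed from the samples exactly when $S\subseteq\mathcal R(A^*)$, where $A$ is the sampling operator. Their sample points are given in advance. We ask how many points this inclusion requires, and whether the saving in (1) survives in several variables.

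Two lines of earlier work bear on this question. The first concerns recovery of the entire observed function. Landau [4] proved that the sampling density must then be at least the volume of the spectrum. For compact spectra this bound is sharp regardless of shape [5].

The second concerns formulas with additional structure. Lattice sampling amounts to packing translates of the spectrum [6]. For orthogonal sampling expansions, Fuglede [7] conjectured that the spectrum must tile. For convex bodies this was proved in the plane [8], for three-dimensional polytopes [9], and in general by Lev and Matolcsi [10]. The redundancy of isometric sampling is studied further in [11, 12]. The proof in [10] rests on a positive measure produced by orthogonality. A general reconstruction operator supplies no such measure.

We show that tiling nevertheless decides the question. For a symmetric convex band, half of the guard band can be saved if and only if the band tiles (Theorem 1). For a strictly convex band in dimension at least two, the fraction that can be saved tends to zero as the guard band narrows (Theorem 2). The proofs count dimensions, so they apply however badly conditioned the reconstruction is.

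Section 2 formulates the problem. Sections 3 and 4 present the two theorems. Section 5 relates them to finite sampling, quadrature and orthogonal expansions. Section 6 contains the proofs of the lemmas.

## 2 Formulation of the Sampling Problem

Let $K=-K\subset\mathbf R^d$ be compact and convex with nonempty interior, and let $\|\cdot\|_K$ be the norm with unit ball $K$. For a bounded measurable set $M$, let $|M|$ be its volume. Let $PW(M)$ be the space of $g\in L^2(\mathbf R^d)$ whose transform $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$ vanishes outside $M$.

The sample set $\Lambda$ is uniformly discrete, that is, the distances between its points are bounded away from zero. Its lower density is

$$D^-(\Lambda)=\liminf_{R\to\infty}\ \inf_x R^{-d}\,\#\big(\Lambda\cap(x+[0,R)^d)\big).$$

The sampling operator $A:PW(bK)\to\ell^2(\Lambda)$, $Ag=g|_\Lambda$, is bounded. Put $S=PW(aK)$, and let $P_S$ be the orthogonal projection onto $S$. We observe $y=A(f+z)$, with signal $f\in S$ and noise $z\in PW(bK\setminus aK)$.

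**Definition 1.** *The set $\Lambda$ is $(a,b)$-cancelling if there is a bounded linear operator $X:\ell^2(\Lambda)\to S$ with $XA=P_S$. The infimum of $D^-(\Lambda)$ over all such sets is denoted by $D(a,b)$.*

This definition has a statistical meaning. White measurement noise, together with out-of-band noise of spectral level $\beta$, has covariance $Q_\beta=I+\beta A(I-P_S)A^*$. The optimum noise level of an unbiased reconstruction is

$$J(\beta)=\inf\{\|XQ_\beta X^*\|:\ X \text{ bounded},\ XAf=f\text{ for all }f\in S\}.$$

**Lemma 1.** *The following are equivalent.*

(i) *$\Lambda$ is $(a,b)$-cancelling.*

(ii) *For some $C$ and all $g\in PW(bK)$,*
$$\|P_Sg\|\le C\|Ag\|.\tag{2}$$

(iii) *$S\subseteq\mathcal R(A^*)$.*

(iv) *$\sup_{\beta>0}J(\beta)<\infty$.*

*Proof.* The first three are equivalent by Douglas' lemma [13]; see also [14]. Under (i), $XQ_\beta X^*=XX^*$, which gives (iv). If $X$ is unbiased and $\|XQ_\beta X^*\|\le C^2$, then

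$$\|P_Sg\|=\|XAg-XA(I-P_S)g\|\le C\|Ag\|+C\beta^{-1/2}\|g\|.$$

Letting $\beta\to\infty$ shows that (iv) implies (ii). □

Condition (ii) is unaffected by a convolution prefilter whose transfer function is bounded away from zero and infinity on $bK$. Our results therefore also hold for such real pulses.

Since $D(ta,tb)=t^dD(a,b)$, in the proofs we take

$$a=1-s,\qquad b=1+s,\qquad 0<s<1.\tag{3}$$

## 3 Minimal Sampling Density

**Theorem 1.** (Sampling theorem with exact noise cancellation) *Let $K\subset\mathbf R^d$ be an origin-symmetric convex body. If $K$ tiles $\mathbf R^d$ by translations, then*

$$D(a,b)=\Big|\frac{a+b}2K\Big|\qquad(0<a<b).$$

*Otherwise there is $\gamma=\gamma(K)>0$ such that*

$$D(a,b)\ge\Big(1+\gamma\,\frac{b-a}{b+a}\Big)\Big|\frac{a+b}2K\Big|\qquad(0<a<b).\tag{4}$$

The proof has four steps. (i) A sample set is replaced by a set function that measures how much of each frequency region survives sampling (Lemma 2). (ii) Failure of (4) produces an extremal function of this kind (Lemma 3). (iii) For that function, opposite faces of $K$ carry the same information (Lemma 4). (iv) This forces the classical conditions for tiling (Lemmas 5–8). Checking those conditions is also the strategy of [9, 10].

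**Definition 2.** *Let $r$ be a real function on bounded measurable sets with $r(\emptyset)=0$, and write $r(M\mid N)=r(M\cup N)-r(N)$. We call $r$ a rank function if it is translation invariant and*

$$0\le r(M\mid N')\le r(M\mid N)\le|M|\qquad(N\subseteq N').\tag{5}$$

We shall use the chain rule $r(M\cup L\mid N)=r(L\mid N)+r(M\mid N\cup L)$. Together with (5), it shows that $r(\,\cdot\mid N)$ is monotone and is countably subadditive on bounded unions. It also gives

$$r(M\mid N)\le r(L\mid N)+r(M\mid N\cup L)\le r(L\mid N)+r(M\mid L).\tag{6}$$

**Lemma 2.** *Let $\Lambda$ be $(1-s,1+s)$-cancelling. There is a rank function $r\le D^-(\Lambda)$ such that $r(M\mid N)=|M|$ for disjoint $M,N$ in each of the following cases:*

(a) *$M\subseteq(1-s)K$ and $N\subseteq(1+s)K$;*

(b) *$M\subseteq(1-\epsilon)K$ and $N\subseteq(1+\epsilon s)K$, where $0<\epsilon<1$.*

*In particular, $r(M)=|M|$ for $M\subseteq K$, and $D^-(\Lambda)\ge|K|$.*

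The proof is given in Section 6.1. Call a rank function *tight* if $r\le|K|$ and

$$r(M\mid N)=|M|\quad\text{whenever }M\cap N=\emptyset\text{ and }M-(M\cup N)\subseteq2K.\tag{7}$$

**Lemma 3.** *If (4) holds for no $\gamma>0$, then a tight rank function exists.*

The proof is given in Section 6.2. For a tight $r$ and bounded sets $E,F$, write $E\prec F$ if

$$r(E+U\mid F+U)=0\quad\text{for every bounded open }U.$$

This relation holds when $E\subseteq F$, and it is transitive by (6). It is preserved by taking finite unions on both sides, and by adding the same bounded set to both sides. Applying (7) with a small ball $U$, we obtain for compact $F$

$$\{p\}\prec F,\quad p\notin F\quad\Longrightarrow\quad\max_{q\in F}\|p-q\|_K\ge2.\tag{8}$$

A point $p\in\partial K$ is *regular* if exactly one linear functional $\nu_p$ satisfies $\nu_p(p)=\max_K\nu_p=1$. We then call $K\cap\{\nu_p=1\}$ a *regular face*. Every facet is a regular face.

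**Lemma 4.** *If $r$ is tight, then $F\prec-F$ for every regular face $F$.*

**Lemma 5.** *If a tight rank function exists, then $K$ is a polytope.*

**Lemma 6.** *If a tight rank function exists, then every facet of $K$ is centrally symmetric.*

Suppose that $K$ is a polytope with centrally symmetric facets, and project it along a $(d-2)$-dimensional face. The edges of the resulting polygon are the images of facets, which form a *belt*. Consecutive facets of a belt meet in $(d-2)$-dimensional faces [16].

**Lemma 7.** *If a tight rank function exists, then every belt of $K$ has four or six facets.*

Lemmas 4–7 are proved in Sections 6.3–6.6. The last ingredient is the theorem of Venkov and McMullen.

**Lemma 8.** [15, 16] *A convex body tiles by translations if and only if it is a centrally symmetric polytope with centrally symmetric facets and every belt has four or six facets. It then tiles by a lattice.*

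**Proof of Theorem 1**

If (4) holds for no $\gamma>0$, then Lemmas 3 and 5–8 show that $K$ tiles.

Conversely, let $K$ tile by a lattice $L$. Let $\Lambda$ be the dual lattice, whose density is $|K|$. Every nonzero $l\in L$ satisfies $\|l\|_K\ge2$. Under (3), the sets $aK$ and $bK+l$ therefore do not overlap, and Poisson summation gives

$$P_Sg(x)=\frac1{|K|}\sum_{\lambda\in\Lambda}g(\lambda)\int_{aK}e^{2\pi i\xi\cdot(x-\lambda)}d\xi\qquad(g\in PW(bK)).$$

Thus $\Lambda$ is cancelling and $D(a,b)\le|K|$. Lemma 2 gives the reverse inequality. □

## 4 Sampling Theorem with a Narrow Guard Band

There are sets of stable sampling for $PW(bK)$ with density arbitrarily close to $|bK|$ [5], so $D(a,b)\le|bK|$. The fraction of the guard band that can be saved is

$$\sigma(a,b)=\frac{|bK|-D(a,b)}{|bK|-|aK|}\ge0.$$

By Theorem 1, $\sigma(a,b)\to1/2$ as $a\uparrow b$ if $K$ tiles, and the upper limit is less than $1/2$ otherwise. For curved bands the limit is zero.

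**Theorem 2.** *Let $d\ge2$, and let the origin-symmetric convex body $K$ be strictly convex. Then $\sigma(a,b)\to0$ as $a\uparrow b$. Equivalently, for fixed $b$,*

$$D(a,b)=|bK|-o(b-a).$$

The reason is that sampling cannot appreciably compress a thin curved shell.

**Lemma 9.** *Let $K$ be as in Theorem 2. Let $r_n$ be rank functions with $r_n(M)=|M|$ for $M\subseteq K$. If $s_n\downarrow0$ and $R_n=(1+s_n)K\setminus(1-s_n)K$, then $r_n(R_n)=|R_n|-o(s_n)$.*

The proof is given in Section 6.7. It uses the Besicovitch construction familiar from Fefferman's work on the ball multiplier [17], in the arithmetic form used by Keich [18].

**Proof of Theorem 2**

Let $s_n\downarrow0$, let $\Lambda_n$ be any $(1-s_n,1+s_n)$-cancelling sets, and take $r_n$ from Lemma 2. Lemmas 2(a) and 9 give

$$D^-(\Lambda_n)\ge r_n((1+s_n)K)=|(1-s_n)K|+r_n(R_n)=|(1+s_n)K|-o(s_n).\qquad\square$$

## 5 Noise Cancellation, Quadrature and Orthogonality

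We first return to finitely many samples, as in [3]. Let $\varrho$ be the covering radius of $\mathbf Z^d$ in the norm $\|\cdot\|_K$.

**Corollary 1.** *Let $\varrho<a<b$. Suppose that, for every trigonometric polynomial with frequencies in $bK\cap\mathbf Z^d$, the values at $x_1,\dots,x_n\in[0,1)^d$ determine the coefficients with indices in $aK$. Then $n\ge D(a-\varrho,b-\varrho)$.*

*Proof.* We may take the points distinct. Put $\Lambda=\{x_j\}+\mathbf Z^d$, and choose a fundamental domain $V\subseteq\varrho K$ of $\mathbf Z^d$. For $g\in PW((b-\varrho)K)$,

$$\|Ag\|^2=\int_V\sum_{j=1}^n\Big|\sum_k\hat g(\xi+k)e^{2\pi ik\cdot x_j}\Big|^2d\xi .$$

Only indices $k\in bK$ occur. By hypothesis, the integrand dominates a fixed positive multiple of $\sum_{k\in aK}|\hat g(\xi+k)|^2$. This gives (2) for the pair $(a-\varrho,b-\varrho)$. □

Quadrature formulas also give cancelling sets, whatever the signs of their weights.

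**Corollary 2.** *Let $\Lambda$ be uniformly discrete, let $w_\lambda$ be bounded complex weights, and let $R>0$. Suppose that*

$$\int h=\sum_{\lambda\in\Lambda}w_\lambda h(\lambda)\tag{9}$$

*for every Schwartz function $h$ with spectrum in the interior of $2RK$. Then $D^-(\Lambda)\ge|RK|$. If $K$ does not tile, then $D^-(\Lambda)\ge(1+\gamma)|RK|$.*

*Proof.* Let $a+b=2R$. Apply (9) to $h=g\bar f$, where $g$ and $f$ are Schwartz functions with spectra in the interiors of $bK$ and $aK$. We obtain $|\langle g,f\rangle|\le C\|Ag\|\,\|f\|$, and (2) follows by density. Apply Theorem 1 and let $a\to0$. □

For example, consider an $n$-point cubature formula on the torus that is exact for all frequencies with $|k_1|+\dots+|k_d|\le m$. The classical lower bound for $n$ is asymptotic to $m^d/d!$, and it is attained when $d\le2$ [19]. For $d\ge3$ the cross-polytope does not tile by translations. Periodizing the formula and taking $2R=m+1$ yields

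$$n\ge(1+\gamma_d)\frac{(m+1)^d}{d!},\qquad\gamma_d>0,$$

for every $m$ and arbitrary complex weights.

**Corollary 3.** (Lev and Matolcsi [10]) *If $K_0$ is a convex body and $L^2(K_0)$ has an orthogonal basis of exponentials, then $K_0$ tiles by translations.*

*Proof.* Put $K=(K_0-K_0)/2$. The frequencies of the basis form a uniformly discrete set of density $|K_0|$. They satisfy (9) with $R=1$ and $w_\lambda=1/|K_0|$; see [20]. Corollary 2 gives $|K_0|\ge|K|$, so $K_0$ is a translate of $K$ by the equality case of the Brunn–Minkowski inequality. The second assertion of Corollary 2 now shows that $K$ tiles. □

**Remark.** Signed formulas can be less dense than every lattice formula. In $\mathbf R^9/\mathbf Z^9$, give the origin the weight $-5/8$ and each point $e_j/2$ the weight $1/8$. Repeat these ten weighted points shifted by $(\frac12,\dots,\frac12)$. The Fourier coefficients are

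$$\tfrac18\big(1+(-1)^{k_1+\dots+k_9}\big)\Big(\sum_j(-1)^{k_j}-5\Big),$$

and they vanish for $0<|k|<2$. Thus (9) holds for the Euclidean ball with $R=1$ at density $20$. A lattice needs density at least $2^{9/2}>22$, because the Hermite constant in dimension nine is $2$ [21].

Our proofs give no numerical value of $\gamma$ and no rate in Theorem 2. They do not determine $D(a,b)$ for the disc.

## 6 Proofs of auxiliary results

### 6.1 Proof of Lemma 2

*A stationary sample set.* The sets with the same separation bound as $\Lambda$ form a compact metrizable space under vague convergence of counting measures. A band-limited $g$ equals $g*\phi$ for a Schwartz function $\phi$, so $|g|^2\le\|\phi\|_1\,|g|^2*|\phi|$. The tails of $\sum_{x\in\Gamma}|g(x)|^2$ are therefore uniformly small, and this sum is continuous in $\Gamma$. Hence (2), with a fixed $C$, is a closed and translation invariant condition.

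Choose cubes $Q_n$ with integer vertices and growing sides such that $\#(\Lambda\cap Q_n)/|Q_n|\to D^-(\Lambda)$. Let $k$ be uniform on $Q_n\cap\mathbf Z^d$, and take a subsequential limit of the laws of $\Lambda-k$. We obtain a random set $\Gamma$ that satisfies (2) and whose law is invariant under $\mathbf Z^d$. Its expected number of points in $Q=[0,1)^d$ is $D^-(\Lambda)$.

*Dimension.* We use the von Neumann dimension of random Hilbert spaces [22]. Consider subspaces of, and operators on, $L^2(\mathbf R^d)\oplus\ell^2(\Gamma)$ that depend measurably on $\Gamma$ and are covariant under integer translations. Those used below have these properties, since they arise from sampling operators and band projections by algebraic operations, adjoints and Borel functional calculus. With $1_Q$ acting by multiplication, put

$$\dim W=\mathbb E\|P_W1_Q\|_{HS}^2.$$

This is additive on orthogonal sums. Moreover, $\dim PW(M)=|M|$ and $\dim\ell^2(\Gamma)=D^-(\Lambda)$. For a covariant partial isometry $U$, stationarity gives

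$$\mathbb E\|U1_Q\|_{HS}^2=\sum_k\mathbb E\|1_{Q+k}U1_Q\|_{HS}^2=\sum_k\mathbb E\|1_QU1_{Q-k}\|_{HS}^2=\mathbb E\|U^*1_Q\|_{HS}^2 .$$

By polar decomposition, every bounded covariant $T$ satisfies

$$\dim\overline{TW}\le\dim W,\quad\text{with equality if }T\text{ is injective on }W.\tag{10}$$

*The rank function.* Let $A_\Gamma$ be restriction to $\Gamma$. Put $V(M)=\overline{A_\Gamma PW(M)}$ and $r(M)=\dim V(M)\le D^-(\Lambda)$. Translating $M$ multiplies $V(M)$ by a diagonal unitary operator, which does not change its dimension. Furthermore,

$$r(M\mid N)=\dim\overline{(I-P_{V(N)})A_\Gamma PW(M)}.\tag{11}$$

By (10) this is at most $|M|$. Applying $I-P_{V(N')}$ to the space in (11) proves the rest of (5).

In case (a), inequality (2) gives $\|f\|\le C\|A_\Gamma(f-h)\|$ for $f\in PW(M)$ and $h\in PW(N)$. The operator in (11) is therefore injective on $PW(M)$, and $r(M\mid N)=|M|$.

In case (b), every $p\in(1-\epsilon)K$ is interior to $sp+(1-s)K$, while

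$$(1+\epsilon s)K\subseteq sp+(1+s)K.$$

By compactness, $M$ splits into finitely many pieces to which translates of (a) apply. The chain rule proves (b). Taking $N=\emptyset$ and $\epsilon\to0$ gives the last assertion. □

### 6.2 Proof of Lemma 3

By hypothesis and Lemma 2, there are parameters $s_n$ and associated rank functions $r_n\le|K|+\delta_n$ with $\delta_n/s_n\to0$. Let $r$ be their pointwise limit along a free ultrafilter. It is a rank function, $r\le|K|$, and $r(M)=|M|$ for $M\subseteq K$.

Fix $0<\epsilon<1/2$ and $M\subseteq\epsilon K$. For $\|x\|_K\le1-2\epsilon$, put $N_x=(x+K)\setminus M$. If $x,x'$ are two such points and $\|x-x'\|_K\le\epsilon s_n$, then Lemma 2(b), translated by $x$, gives

$$r_n(N_x\cup N_{x'})=r_n(M\cup N_x\cup N_{x'})-|M|\le|K|+\delta_n-|M|=r_n(N_x)+\delta_n.$$

Joining $0$ to $x$ by steps of this size and using (6), we find

$$r_n(N_x\mid N_0)\le\delta_n\lceil1/(\epsilon s_n)\rceil\longrightarrow0 .$$

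Finitely many of the sets $x+K$ cover $(2-3\epsilon)K$. Thus every $N\subseteq(2-3\epsilon)K\setminus M$ satisfies $r(N\mid N_0)=0$. By (5) and (6),

$$r(M\mid N)\ge r(M\mid N\cup N_0)\ge r(M\mid N_0)=|M|.\tag{12}$$

Now let $M,N$ be as in (7), with $M\neq\emptyset$. The compact convex set $Z=\{z:M\cup N\subseteq z+2K\}$ contains $M$. As $\epsilon\downarrow0$, the sets

$$Z_\epsilon=\{z:M\cup N\subseteq z+(2-3\epsilon)K\}$$

exhaust its interior, so $|M\setminus Z_\epsilon|\to0$. Split $M\cap Z_\epsilon$ into finitely many pieces, each contained in $z+\epsilon K$ for some $z\in Z_\epsilon$. Translates of (12) and the chain rule give $r(M\mid N)\ge|M\cap Z_\epsilon|$. This proves (7). □

### 6.3 Proof of Lemma 4

Let $p\in F$ be regular. If $k\in K$ and $\|p-k\|_K=2$, a norming functional of $p-k$ equals $1$ at $p$ and $-1$ at $k$. It must be $\nu_p$, so $k\in-F$.

Given $\epsilon>0$, put $N=K\cap(-F+\epsilon K)$. By compactness, all points sufficiently near $p$ are within distance $2$ of every point of $K\setminus N$. Choose a nonempty open set $B\subseteq(p+\epsilon K)\setminus K$ consisting of such points. Tightness gives

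$$r(N\cup B)=r(K\cup B)-|K\setminus N|\le|N|=r(N),$$

that is, $r(B\mid N)=0$.

Let $U$ be bounded and open, and let $u\in U$. Take $\epsilon$ with $u+2\epsilon K\subseteq U$, choose $q\in B$, and translate by $y=p+u-q$. Then $B+y$ is a neighbourhood of $p+u$, and $N+y\subseteq-F+U$. Hence $r(B+y\mid-F+U)=0$.

Regular points are dense in $F$, since $(1-t)f+tp$ is regular for $f\in F$ and $0<t\le1$. Every point of $F+U$ is thus of the form $p+u$ with $p\in F$ regular and $u\in U$. Countable subadditivity gives $r(F+U\mid-F+U)=0$. □

### 6.4 Proof of Lemma 5

Regular points are dense in $\partial K$, so it suffices to show that there are finitely many regular faces. Otherwise a sequence of distinct regular faces converges in the Hausdorff metric to a compact convex set $E\subseteq K$. Let $c$ be a relative interior point of $E$. Chords of $K$ have length at most $2$, so

$$\max_{q\in E}\|c-q\|_K\le2-5\epsilon$$

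for some $\epsilon>0$.

Take distinct regular faces $F_1,F_2$ at Hausdorff distance less than $\epsilon$ from $E$. Choose $p\in F_1$ within $\epsilon$ of $c$, and let $\nu$ be the functional of $F_1$. A regular point $p_2\in F_2$ satisfies $\nu(p_2)<1$. For small $t>0$, the set $F_2'=(1-t)F_2+tp_2$ is still within $\epsilon$ of $E$, and $\nu<1$ on it.

Put $W=(F_2'-F_1)\cap2\epsilon K$. Then $W$ is compact, $\nu<0$ on $W$, and $-F_1\subseteq-F_2+W$. Lemma 4 yields

$$\{p\}\prec-F_1\prec-F_2+W\prec F_2+W.$$

On $F_2+W$ we have $\nu<1=\nu(p)$, so this set does not contain $p$. All its points are within $2-\epsilon$ of $p$. This contradicts (8). □

### 6.5 Proof of Lemma 6

We may assume $d\ge3$. Translate a facet into the parallel hyperplane $H$ through the origin, and call the result $F$. In this proof, volumes, boundaries and open sets are relative to $H$. Let $e$ be a unit normal of $H$, and define along a free ultrafilter

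$$r_H(M)=\lim_n\,n\,r\big(M+(0,1/n)e\big)\qquad(M\subseteq H).$$

This is a rank function on $H$. It inherits (7): this is immediate when the distances are uniformly less than $2$, and the exhaustion in Section 6.2 gives the general case. By Lemma 4, applied to both opposite facets,

$$r_H(F+Y)=r_H(-F+Y)\tag{13}$$

for every nonempty bounded open convex $Y\subset H$.

If $z\in(F+Y)\setminus(\partial F+Y)$, then the connected set $z-Y$ lies in $F$. Hence $z-(F+Y)\subseteq F-F\subseteq2K$, and (7) gives

$$r_H(F+Y)=|F+Y|-|\partial F+Y|+r_H(\partial F+Y).\tag{14}$$

We claim that, as $t\downarrow0$,

$$r_H(\partial F+tY)-r_H(\partial F-tY)=o(t).\tag{15}$$

Write $\partial F=E_1\cup\dots\cup E_m$, where $E_j$ is the union of the one or two facets of $F$ with unit normals $\pm n_j$. Let $w_j(Y)$ be the width of $Y$ in the direction $n_j$, and put

$$g_j(Y)=r_H\Big(E_j+Y\ \Big|\ \bigcup_{i<j}(E_i+Y)\Big).$$

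The chain rule gives $r_H(\partial F+Y)=\sum_jg_j(Y)$.

Let $Y'$ be another nonempty bounded open convex set. For fixed $t$ and small $t'$, place translates $y_k+t'Y'$ inside $tY$ whose projections onto $n_j$ are consecutive intervals. Their number is at most $tw_j(Y)/(t'w_j(Y'))$. As $t'\to0$, they can be chosen so that these intervals exhaust the projection of $tY$.

Discard an $O(t)$-neighbourhood of the relative boundary of $E_j$, which has volume $O(t^2)$. The sets $E_j+y_k+t'Y'$ cover the rest of $E_j+tY$, up to a volume that tends to zero with $t'$. Subadditivity, translation invariance and (5) imply

$$\frac{g_j(tY)}{t\,w_j(Y)}\le\liminf_{t'\downarrow0}\frac{g_j(t'Y')}{t'w_j(Y')}+O(t).$$

Exchanging the roles of $Y$ and $Y'$ shows that the left side has a finite limit independent of $Y$. Since $w_j(Y)=w_j(-Y)$, this proves (15).

Volume is itself a rank function, so it also satisfies (15). Equation (14) now gives

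$$r_H(F+tY)-r_H(F-tY)=|F+tY|-|F-tY|+o(t).$$

The same holds with $-F$ in place of $F$. This substitution leaves the left side unchanged by (13), and it reverses the sign of the volume difference. Therefore $|F+tY|-|F-tY|=o(t)$.

Taking $Y=\operatorname{int}F$, we see that the mixed volume $V(F,\dots,F,-F)$ equals $|F|$. Thus equality holds in Minkowski's inequality

$$V(F,\dots,F,-F)^{d-1}\ge|F|^{d-2}\,|{-F}|.$$

Equality requires the two bodies to be homothetic [23], so $-F$ is a translate of $F$. □

### 6.6 Proof of Lemma 7

Suppose that a belt consists of facets $F_i$, $i\in\mathbf Z/2m\mathbf Z$, in cyclic order, with $m\ge4$ and $F_{i+m}=-F_i$. Let $\nu_i$ be their functionals and put $G_i=F_i\cap F_{i+1}$. Nonconsecutive facets of the belt are disjoint.

Choose $p$ in the relative interior of $G_0$. Its normal cone is generated by $\nu_0$ and $\nu_1$, so a point of $K$ at distance $2$ from $p$ lies in $F_m\cup F_{m+1}$. Since $m\ge4$, it follows that

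$$\max\{\|p-q\|_K:q\in F_{-1}\cup F_0\}<2.\tag{16}$$

Also $p\notin F_{-1}$.

On $F_m$, the functional $\nu_1$ attains its maximum exactly on $G_{m-1}$. Fix $g\in G_{m-1}$ and, for small $\epsilon>0$, put

$$W=\{\epsilon(g-q):\ q\in F_m,\ \operatorname{dist}_K(q,G_{m-1})\ge\epsilon\}.$$

This is a compact subset of $2\epsilon K$ on which $\nu_1>0$. By convexity,

$$F_m\subseteq(F_{m-1}+\epsilon K)\cup(F_m-W).$$

Lemma 4 therefore gives

$$\{p\}\prec F_m\prec(F_{-1}+\epsilon K)\cup(F_0-W).$$

For small $\epsilon$ the last set does not contain $p$, because $p\notin F_{-1}$ and $\nu_1<1$ on $F_0-W$. By (16), all its points are at distance less than $2$ from $p$. This contradicts (8). □

### 6.7 Proof of Lemma 9

It suffices to prove the assertion along an arbitrary free ultrafilter.

*Magnifying the shell.* In polar coordinates $\xi=\tau p$, $p\in\partial K$, write $d\xi=\tau^{d-1}d\tau\,d\mu(p)$. The measure $\mu$ has no atoms since $d\ge2$, and almost every $p$ is regular. For bounded Borel sets $M\subseteq\partial K\times\mathbf R$, write $|M|$ for the measure $d\mu\,dt$, and put

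$$\Phi_n(p,t)=(1+s_nt)p,\qquad\rho(M)=\lim_n s_n^{-1}r_n(\Phi_nM).$$

Then $\rho$ satisfies (5). We must show that $\rho(\partial K\times[-1,1])=2\mu(\partial K)$.

For $y\in\mathbf R^d$, let $T_y(p,t)=(p,t+\nu_p(y))$. The maps $\Phi_n^{-1}(\Phi_n(\cdot)+s_ny)$ converge almost everywhere to $T_y$, and they preserve $(1+s_nt)^{d-1}d\mu\,dt$. Approximate $1_M$ in $L^1$ by continuous functions of compact support. It follows that $\Phi_nM+s_ny$ and $\Phi_nT_yM$ differ by a set of volume $o(s_n)$. Hence

$$\rho(T_yM)=\rho(M).\tag{17}$$

Fix $0<\eta<1$ and $0<\ell<1/6$. Cut the dual space by finitely many hyperplanes through the origin into narrow, closed, pointed convex cones. Choose the hyperplanes so that $\nu_p$ lies on them only for a null set of $p$. To a cone $\mathcal C$ corresponds the *cell* $\Pi=\{p\text{ regular}:\nu_p\in\mathcal C\}$. By strict convexity, we may arrange that every cell has diameter at most $\ell$.

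Say that $M$ lies *over* $\Pi$ if $M\subseteq\Pi\times\mathbf R$. Call $\Pi$ *good* if

$$\rho(M\mid N)\ge(1-\eta)|M|\tag{18}$$

for all $M$ over $\Pi$ and $N$ over $-\Pi$. Otherwise call it *bad*.

*Other directions do not matter.* We show that, for a good cell, (18) holds for all $N$ over $\partial K\setminus\Pi$. By separation of convex cones, the complement of $\mathcal C\cup-\mathcal C$ is a countable union of sets $\{\nu:\nu(u)\nu(w)<0\}$, where $u,w\in\mathbf R^d$ are positive on $\mathcal C\setminus\{0\}$. Since $\rho$ is continuous with respect to measure, it suffices to adjoin one such set at a time.

Assume, then, that (18) holds for conditioning sets over some $\Pi'$. Let $N=N'\cup N''$, with $N'$ over $\Pi'$ and $N''$ over $\Pi''=\{p:\nu_p(u)\nu_p(w)<0\}$. Let $|t|\le h$ on $M\cup N$. Rescale $u$ and $w$ so that $2h<\nu_p(u)\le\nu_p(w)$ on $\Pi$. For a large integer $m$, put

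$$y_k=2^k\Big(\big(1-\tfrac km\big)u+\tfrac km w\Big),\qquad0\le k<m .$$

Let $M^*$ be the union of the sets $T_yM$ over the $2^m$ subset sums $y$ of the $y_k$. Define $N^*,N'^*,N''^*$ in the same way.

For $p\in\Pi$, the numbers $2^{-k}\nu_p(y_k)$ are nondecreasing and exceed $2h$. The values of $\nu_p$ at distinct subset sums therefore differ by more than $2h$. Thus $|M^*|=2^m|M|$.

For $p\in\Pi''$ we have $\nu_p(y_k)=c\,2^k(k/m-\theta)$, where $c$ and $\theta\in(0,1)$ depend on $p$. With $j=\lceil\theta m\rceil$,

$$\sum_{k<j}|\nu_p(y_k)|\le\frac{|c|}m\sum_{k<j}2^k(j-k)\le\frac{2^{j+1}|c|}m .$$

The fibre of $N''^*$ over $p$ therefore has length at most $2^{m-j}(2h+2^{j+1}|c|/m)=o(2^m)$. Dominated convergence gives $|N''^*|=o(2^m)$. By the assumption, (6) and (17),

$$(1-\eta)2^m|M|\le\rho(M^*\mid N'^*)\le|N''^*|+\rho(M^*\mid N^*)\le o(2^m)+2^m\rho(M\mid N).$$

Letting $m\to\infty$ proves the claim.

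*Bad cells have small total measure.* Let $p_1,\dots,p_J$ lie in bad cells, with $3\ell<\|p_i-p_j\|_K\le1/4$ for $i\ne j$. For each $i$, take sets violating (18), apply $\Phi_n$, and translate by $p_i$. For a suitable common $n$, this gives sets

$$M_i\subseteq2p_i+2\ell K,\qquad N_i\subseteq2\ell K,$$

with $|M_i|>0$ and $r_n(M_i\mid N_i)\le(1-\eta)|M_i|$. Put $B=3\ell K$. Then $r_n(M_i+y\mid B)\le(1-\eta)|M_i|$ for every $y\in\ell K$.

Starting from the empty set, build a union $W_i$ of such translates. As long as $|W_i|<\frac\eta2|\ell K|$, averaging over $y\in\ell K$ gives a translate with $|(M_i+y)\cap W_i|\le\frac\eta2|M_i|$. Adding it increases $|W_i|$ by at least $(1-\frac\eta2)|M_i|$, and it increases $r_n(W_i\mid B)$ by at most $(1-\eta)|M_i|$. The process ends with

$$|W_i|-r_n(W_i\mid B)\ge\tfrac\eta2|W_i|\ge\tfrac{\eta^2}4|\ell K|.$$

The sets $W_i\subseteq2p_i+3\ell K$ are disjoint and lie in $2p_1+K$. Consequently,

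$$\sum_i|W_i|=r_n\Big(\bigcup_iW_i\Big)\le|B|+\sum_ir_n(W_i\mid B),$$

which gives $J\le4\cdot3^d/\eta^2$. The bad cells are therefore covered by balls of radius $3\ell$ whose number is bounded independently of $\ell$. Since $\mu$ has no atoms, their total measure tends to zero with $\ell$.

Finally, the chain rule over the good cells gives

$$\rho(\partial K\times[-1,1])\ge2(1-\eta)\sum_{\Pi\text{ good}}\mu(\Pi).$$

Let $\ell\to0$ and then $\eta\to0$. The reverse inequality is (5). □
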